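# A sharp transversality theorem for conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a semidefinite program with given constraint matrices, almost every right-hand side makes all feasible points nondegenerate. We determine how much of this remains true for an arbitrary proper cone in $\mathbb R^m$. Suppose that $r$ of the $n$ linearly independent constraint vectors are fixed, while the others and the right-hand side are generic. If $r\le 3$, then all feasible points are nondegenerate. If $r\ge4$, then the degenerate feasible points form a set of Hausdorff dimension at most $r-3$. For $n\le m-2$, a suitable cone attains this dimension on an open set of data.

The proof rests on a Sard theorem for differences of convex functions. It extends the measure-zero theorems of Ewald, Larman and Rogers on boundary segments to directions in a subspace of codimension two. We also obtain a transversality theorem for $C^{1,1}$ constraints under affine perturbations. Finally, we show that almost every translation puts any two given convex bodies in transversal position if and only if the dimension is at most four.

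**Keywords:** Conic programs; nondegeneracy; generic properties; Sard's theorem; convex bodies

**Mathematics Subject Classification:** 90C25, 90C31, 52A20, 26B25

## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^m$ be a proper cone, that is, a closed convex pointed cone with interior points. Given $c\in\mathbb R^n$ and $B,A_1,\dots,A_n\in\mathbb R^m$, we study the program

$$\max\ c^Tx\quad\text{s.t.}\quad X:=B-\sum_{i=1}^n x_iA_i\in\mathcal K \tag{P}$$

together with its dual

$$\min\ \langle B,Y\rangle\quad\text{s.t.}\quad \langle A_i,Y\rangle=c_i\ \ (i=1,\dots,n),\quad Y\in\mathcal K^*. \tag{D}$$

Put $\mathcal L:=\operatorname{span}\{A_1,\dots,A_n\}$, and let $N(X)$ be the outer normal cone of $\mathcal K$ at $X$. A feasible point $X$ is *nondegenerate* if

$$\operatorname{span}N(X)\cap\mathcal L^\perp=\{0\}. \tag{1.1}$$

For the nonnegative orthant this is the linear independence constraint qualification. A property is *generic* if it fails only on a Lebesgue null set of data.

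Pataki and Tunçel [11] showed that the optimal solutions of gap-free problems are generically nondegenerate; see also [3]. Dür, Jargalsaikhan and Still [4, 5] removed the restriction to gap-free problems by proving that Slater's condition is generic. These results concern one point, the optimizer of a generic objective.

Transversality theory gives more for smooth programs, where the constraint qualification generically holds on the *whole* feasible set [8]. The same is true in semidefinite programming: given $\mathcal L$, all feasible points are nondegenerate for almost all $B$ (see [1] and [4, Section 4.1]). For general cones, [4] points to a lemma of Hug and Schätzle [7] as an analogue. However, that lemma concerns the normal cones themselves, whereas (1.1) involves their linear hulls.

In this paper we decide when the stronger statement holds for all cones. We fix $A_1,\dots,A_r$ and treat $(B,A_{r+1},\dots,A_n)$ as the parameter, so that $r=n$ is the case of a given $\mathcal L$. The results are as follows.

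- If $r\le3$, then generically all feasible points are nondegenerate, whatever $\mathcal K$, $m$ and $n$ are.
- If $r\ge4$, then generically the degenerate feasible points have Hausdorff dimension at most $r-3$.
- If $4\le r\le n\le m-2$, then for some cone and some $A_1,\dots,A_r$ this dimension is attained on an open set of parameters.

In particular, the semidefinite result for a given $\mathcal L$ extends to all cones if and only if $n\le3$ or $n\ge m-1$.

The closest earlier work belongs to convex geometry. Ewald, Larman and Rogers [6] proved that almost no direction is the direction of a segment in the boundary of a convex body. Larman and Rogers [9] proved a version for directions in a prescribed hyperplane, and Zalgaller [16] treated flats of higher dimension. In dual form, these results essentially cover $r\le2$. Pavlica and Zajíček proved Sard's theorem for differences of convex functions of two variables [12]. In [13] they related boundary segments to tangent hyperplanes of such functions and studied directions parallel to a fixed subspace.

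The case $r=3$ corresponds to directions in a subspace of codimension two. To our knowledge it has not been settled before in arbitrary dimension, and it is the main difficulty here. Our covering argument is a version of the one in [6] and uses Macbeath's regions [10]. For $r=3$ it gives a finite bound where zero is needed. As in Bates' proof of Sard's theorem [2], we gain the missing factor from a density argument. In the absence of second derivatives, this requires an affine rescaling and an induction on the dimension. The counterexamples adapt Whitney's classical idea [15].

We work under the following assumption.

**Assumption 1.1.** We have $0\le r\le n\le m$, and the fixed vectors $A_1,\dots,A_r$ are linearly independent. Their span is denoted by $\mathcal L_0$.

Then $\dim\mathcal L=n$ for almost all parameters.

## 2 Auxiliary results

### 2.1 A Sard theorem for differences of convex functions

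Let $p=s+j$ with $s,j\ge0$, and write points of $\mathbb R^p$ as $z=(x,y)\in\mathbb R^s\times\mathbb R^j$. For convex functions $g_1,g_2:\mathbb R^p\to\mathbb R$ and $(a,b)\in\mathbb R^j\times\mathbb R$, define

$$Z(a,b):=\{z\mid g_1(z)-g_2(z)=a^Ty+b,\ \ (0,a)\in\partial g_1(z)-\partial g_2(z)\},$$

$$\mathcal T(g_1,g_2):=\{(a,b)\mid Z(a,b)\ne\emptyset\}.$$

For smooth functions, $\mathcal T(g_1,g_2)$ describes the tangent hyperplanes of the graph of $g_1-g_2$ that are parallel to the $x$-space.

**Theorem 2.1.**

*(a) If $s\le2$, then $\mathcal T(g_1,g_2)$ has measure zero in $\mathbb R^{j+1}$.*

*(b) If $s\ge3$, then $Z(a,b)$ has Hausdorff dimension at most $s-2$ for almost all $(a,b)$.*

For $p=0$ the set $\mathcal T(g_1,g_2)$ is a single point, so let $p\ge1$. We write $\mathbb B$ for the closed unit ball and $\kappa$ for constants that depend only on $p$. A point has $0$-dimensional volume $1$.

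### 2.2 A covering argument

Adding $\|z\|^2/4$ to both functions does not change the sets $Z(a,b)$. We may therefore assume that both $g_i-\|\cdot\|^2/4$ are convex, and we call such a pair *normalized*. Put

$$g:=g_1+g_2,\qquad f_i:=g_i^*,\qquad \varphi:=g^*.$$

These conjugates are finite, $\varphi$ grows superlinearly, and $\nabla\varphi$ is $1$-Lipschitz.

We call $(z,\xi_1,\xi_2)$ a *critical triple* if $\xi_i\in\partial g_i(z)$ and $\xi_1-\xi_2=(0,a)$ for some $a$. Its *sum* is $u:=\xi_1+\xi_2$, and its *value* is $(a,b)$ with $b:=f_2(\xi_2)-f_1(\xi_1)$. Thus $z\in Z(a,b)$ if and only if $z$ belongs to a critical triple with value $(a,b)$. Note that $z=\nabla\varphi(u)$. Moreover,

$$\varphi(\eta_1+\eta_2)\le f_1(\eta_1)+f_2(\eta_2)\quad\text{for all }\eta_1,\eta_2, \tag{2.1}$$

with equality for $(\eta_1,\eta_2)=(\xi_1,\xi_2)$.

Fix $h>0$. For $u\in\mathbb R^p$ define

$$M(u):=\{d\mid\varphi(u+d)+\varphi(u-d)-2\varphi(u)\le h\},$$

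$$Q(u):=u+\tfrac18M(u),\qquad Q'(u):=u+\tfrac1{16}M(u).$$

The set $M(u)$ is a symmetric convex body that contains $\sqrt h\,\mathbb B$. We will often use the convex function

$$\psi(v):=\varphi(v)-\varphi(u)-\nabla\varphi(u)^T(v-u).$$

It is nonnegative, vanishes at $u$, is at most $h$ on $u+M(u)$, and has the same second differences as $\varphi$.

**Lemma 2.2.**

*(a) If $v\in Q(u)$, then $\frac12M(u)\subseteq M(v)\subseteq2M(u)$.*

*(b) Every bounded set $U\subseteq\mathbb R^p$ contains finitely many points $u_k$ such that the sets $Q'(u_k)$ cover $U$ and no point lies in more than $160^p$ of the sets $Q(u_k)$.*

*Proof.* (a) Let $v=u+d_1/4$ with $d_1\in M(u)$, and let $d_2\in M(u)$. By convexity,

$$\psi(v+\tfrac12d_2)+\psi(v-\tfrac12d_2)\le\tfrac12\psi(u+d_1)+\tfrac12\big(\psi(u+d_2)+\psi(u-d_2)\big)\le h.$$

Hence $v\in u+\frac14M(u)$ implies $\frac12M(u)\subseteq M(v)$. For $v\in Q(u)$ this gives $u\in v+\frac14M(v)$, so we may also interchange $u$ and $v$.

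(b) Choose a maximal family of points $u_k\in U$ whose cores $u_k+\frac1{80}M(u_k)$ are pairwise disjoint. It is finite, because the cores contain balls of a fixed radius. The core of any $u\in U$ meets the core of some $u_k$. Applying (a) at a common point gives $M(u)\subseteq4M(u_k)$, so $u\in u_k+\frac5{80}M(u_k)=Q'(u_k)$.

If $v\in Q(u_k)$, then by (a) the core of $u_k$ lies in $v+M(v)$ and has volume at least $160^{-p}\operatorname{vol}M(v)$. This bounds the number of such $k$. ∎

**Lemma 2.3.** *Let $(z,\xi_1,\xi_2)$ and $(z',\xi_1',\xi_2')$ be critical triples with sums $u,u'$ and values $(a,b),(a',b')$. Assume that $u'\in Q(u)$, write $z=(x,y)$, and put*

$$D_i:=f_i(\xi_i')-f_i(\xi_i)-z^T(\xi_i'-\xi_i).$$

*Then the following hold.*

*(a) $(0,a'-a)\in4M(u)$ and $\xi_i'-\xi_i\in3M(u)$.*

*(b) $0\le D_i\le h$ and $b'-b+y^T(a'-a)=D_2-D_1$.*

*(c) $\|z'-z\|^2\le2h$, and $(z'-z)^Td\le2h$ for all $d\in M(u)$.*

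*Proof.* (a) Put $v:=(u+u')/2$ and $d:=(0,a'-a)/2$. Then $v+d=\xi_1'+\xi_2$ and $v-d=\xi_1+\xi_2'$. By (2.1),

$$\varphi(v+d)+\varphi(v-d)-2\varphi(v)\le\varphi(u)+\varphi(u')-2\varphi(v)\le\psi(u')\le h.$$

So $d\in M(v)\subseteq2M(u)$. The second claim follows from $\xi_i'-\xi_i=(u'-u)/2\pm d$.

(b) We have $D_i\ge0$ because $z\in\partial f_i(\xi_i)$, and $D_1+D_2=\psi(u')\le h$. The identity follows from the definition of $b$ and $b'$.

(c) Strong convexity of $g$ gives

$$h\ge\psi(u')=g(z)-g(z')-u'^T(z-z')\ge\tfrac12\|z-z'\|^2.$$

For $d\in M(u)$ we have $u'+d/2\in u+M(u)$. Since $\nabla\psi(u')=z'-z$, it follows that $h\ge\psi(u'+d/2)\ge(z'-z)^Td/2$. ∎

Let $M_0(u):=\{a\mid(0,a)\in M(u)\}$ and $\mu(u):=h\operatorname{vol}_jM_0(u)$. By convexity, $M(u)$ contains the product of an $s$-dimensional ball of radius $\sqrt h/2$ with $\frac12M_0(u)$. Therefore

$$\mu(u)\le\kappa\,h^{1-s/2}\operatorname{vol}Q(u). \tag{2.2}$$

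If $u$ is the sum of a critical triple, let $V(u)$ be the compact set of values of all critical triples with sum in $Q'(u)$. Parts (a) and (b) of Lemma 2.3 give

$$\operatorname{vol}V(u)\le2\cdot4^j\,\mu(u). \tag{2.3}$$

*Proof of Theorem 2.1 for $s\ne2$.* Fix $R>0$, and let $U_R$ be the compact set of sums of critical triples with $\|z\|\le R$. Apply Lemma 2.2(b) to $U_R$. By superlinearity of $\varphi$, the sets $Q(u_k)$ lie in a bounded set independent of $h\le1$.

Let $\nu_h(a,b)$ be the number of indices $k$ with $(a,b)\in V(u_k)$. From (2.2), (2.3) and the bounded overlap we obtain

$$\int\nu_h(a,b)\,da\,db=O(h^{1-s/2}).$$

By Lemma 2.3(c), the set $Z(a,b)\cap R\mathbb B$ is covered by $\nu_h(a,b)$ balls of radius $\sqrt{2h}$. Now let $h\to0$ along a sequence. If $s\le1$, then this set is empty for almost all $(a,b)$. If $s\ge3$, then Fatou's lemma gives $\liminf h^{(s-2)/2}\nu_h(a,b)<\infty$ almost everywhere, so the set has finite $(s-2)$-dimensional Hausdorff measure. It remains to let $R$ run through $\mathbb N$. ∎

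### 2.3 The borderline case

Now let $s=2$. We use induction on $j$. Throughout this subsection we assume that Theorem 2.1(a) holds on $\mathbb R^2\times\mathbb R^{j-1}$; for $j=0$ nothing is assumed. The first lemma does not require the pair to be normalized.

**Lemma 2.4.** *Let $g_1,g_2:\mathbb R^2\times\mathbb R^j\to\mathbb R$ be convex. For almost all $(a,b)$, the function $g=g_1+g_2$ is differentiable at every point of $Z(a,b)$.*

*Proof.* For a coordinate index $t$, let $E_t$ be the set of $(a,b)$ for which some $z\in Z(a,b)$ has two subgradients of $g$ with different $t$-th coordinates. This set is $\sigma$-compact, and we must show that it is null.

Take such $(a,b)$ and $z$, and $\xi_i\in\partial g_i(z)$ with $\xi_1-\xi_2=(0,a)$. Put $G_i:=g_i+g+\|\cdot\|^2$. We can choose $\eta\in\partial g(z)$ such that $\tau:=(\xi_2+\eta+2z)_t$ is rational. Let $\alpha$ be the $t$-th coordinate of $(0,a)$, and let a hat denote deletion of that coordinate. Define finite convex functions on $\mathbb R^{p-1}$ by

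$$\tilde g_1(\hat v):=\min_{v_t}\big(G_1(v)-(\tau+\alpha)v_t\big),\qquad \tilde g_2(\hat v):=\min_{v_t}\big(G_2(v)-\tau v_t\big).$$

We have $\xi_i+\eta+2z\in\partial G_i(z)$. Hence for $\hat v=\hat z$ both minima are attained at $v_t=z_t$, and $\hat\xi_i+\hat\eta+2\hat z\in\partial\tilde g_i(\hat z)$. In particular,

$$\tilde g_1(\hat z)-\tilde g_2(\hat z)=a^Ty+b-\alpha z_t.$$

*Case 1: $t$ is an $x$-coordinate.* Then $\alpha=0$ and $(a,b)\in\mathcal T(\tilde g_1,\tilde g_2)$, where now $s=1$. This is a null set, and only countably many pairs $(\tilde g_1,\tilde g_2)$ occur.

*Case 2: $t$ is a $y$-coordinate.* Then $(\hat a,b)\in\mathcal T(\tilde g_1,\tilde g_2)$, which is null by the induction hypothesis. For each fixed $\alpha$ only countably many pairs occur, so Fubini's theorem shows that $E_t$ is null. ∎

The next lemma improves (2.3) wherever the sums of critical triples have high density.

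**Lemma 2.5.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Take any normalized pair on $\mathbb R^2\times\mathbb R^j$, any $h>0$, and any sum $u$ of a critical triple. If the sums of critical triples fill at least the fraction $1-\delta$ of the volume of $Q(u)$, then $\operatorname{vol}V(u)\le\varepsilon\mu(u)$.*

*Proof.* *Step 1: rescaling.* Let $(z,\xi_1,\xi_2)$ be a critical triple with sum $u$ and value $(a,b)$. By John's theorem there is an invertible linear map $T$ such that $\tilde M:=T^{-1}M(u)$ satisfies $\mathbb B\subseteq\tilde M\subseteq\sqrt p\,\mathbb B$. After composing $T$ with an orthogonal map, we may assume that it maps $\{0\}\times\mathbb R^j$ onto itself. Denote this restriction by $T_0$. Then $\omega_j|\det T_0|\le\operatorname{vol}_jM_0(u)$, where $\omega_j$ is the volume of the $j$-dimensional unit ball.

To each critical triple $(z',\xi_1',\xi_2')$ with sum in $Q(u)$ we assign the tuple $(\zeta,\pi_1,\beta_1,\pi_2,\beta_2)$ given by

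$$\zeta:=T^T(z'-z)/h,\qquad\pi_i:=T^{-1}(\xi_i'-\xi_i),\qquad\beta_i:=D_i/h.$$

By Lemma 2.3, these tuples form a compact set $\Gamma$ inside a ball whose radius depends only on $p$. Each tuple satisfies

$$\pi_1-\pi_2=(0,\tilde a)\quad\text{for some }\tilde a\in\mathbb R^j. \tag{2.4}$$

Since $z'\in\partial f_i(\xi_i')$, any two tuples satisfy

$$\zeta^T\pi_i-\beta_i\ \ge\ \zeta^T\pi_i'-\beta_i'\qquad(i=1,2). \tag{2.5}$$

We call $\pi_1+\pi_2$ the sum of the tuple and $(\tilde a,\tilde b)$ its value, where $\tilde b:=\beta_2-\beta_1$. By Lemma 2.3(b), the value of the original triple is

$$(a+T_0\tilde a,\ \ b+h\tilde b-y^TT_0\tilde a).$$

Let $\tilde V$ be the set of values of tuples with sum in $\frac1{16}\tilde M$. It follows that

$$\operatorname{vol}V(u)=h|\det T_0|\operatorname{vol}\tilde V\le\mu(u)\operatorname{vol}\tilde V/\omega_j.$$

*Step 2: passing to a limit.* Suppose the lemma fails for some $\varepsilon$. Then we obtain sets $\Gamma_k,\tilde M_k,\tilde V_k$ with $\operatorname{vol}\tilde V_k>\varepsilon\omega_j$, such that the sums of $\Gamma_k$ fill at least the fraction $1-1/k$ of $\frac18\tilde M_k$. Along a subsequence, $\Gamma_k$ and $\tilde M_k$ converge in the Hausdorff metric to a compact set $\Gamma_\infty$ and a convex body $M_\infty\supseteq\mathbb B$.

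Properties (2.4) and (2.5) pass to the limit. By the density assumption, every point of $\frac18M_\infty$ is the sum of a tuple in $\Gamma_\infty$. Let $V_\infty$ be the compact set of values of the tuples in $\Gamma_\infty$ with sum in $\frac1{16}M_\infty$. Every open set containing $V_\infty$ contains $\tilde V_k$ for large $k$. Hence

$$\operatorname{vol}V_\infty\ge\varepsilon\omega_j. \tag{2.6}$$

Define finite convex functions

$$\bar g_i(v):=\max_{\Gamma_\infty}\,(v^T\pi_i-\beta_i),\qquad\bar g:=\bar g_1+\bar g_2.$$

By (2.5), every tuple of $\Gamma_\infty$ satisfies $\bar g_i(\zeta)=\zeta^T\pi_i-\beta_i$ and $\pi_i\in\partial\bar g_i(\zeta)$. Thus $\zeta\in Z(\tilde a,\tilde b)$ for the pair $(\bar g_1,\bar g_2)$.

*Step 3: the set $V_\infty$ is null.* By Lemma 2.4, it suffices to consider the value $(\tilde a,\tilde b)$ of a tuple with sum in $\frac1{16}M_\infty$ such that $\bar g$ is differentiable at $\zeta$. Then $\nabla\bar g(\zeta)=\pi_1+\pi_2$ is an interior point of $\frac18M_\infty$. So there is an open box around $\zeta$ on which all subgradients of $\bar g$ lie in $\frac18M_\infty$.

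Let $v$ be a point of this box at which $\bar g$, and hence each $\bar g_i$, is differentiable. Then $\nabla\bar g(v)=\pi_1'+\pi_2'$ for some tuple $(\zeta',\pi_1',\beta_1',\pi_2',\beta_2')\in\Gamma_\infty$. The two convex functions

$$\theta\mapsto\bar g_i(\theta)-\theta^T\pi_i'+\beta_i'\qquad(i=1,2)$$

are nonnegative and vanish at $\zeta'$. Their sum has gradient zero at $v$, so it attains its minimum $0$ there. Hence both functions vanish at $v$, which gives $\nabla\bar g_i(v)=\pi_i'$.

By (2.4), the locally Lipschitz function $\bar g_1-\bar g_2$ therefore has vanishing $x$-derivatives almost everywhere in the box. So it does not depend on $x$ there.

Write $\zeta=(x^*,y^*)$, and choose $x_0\in\mathbb Q^2$ such that $(x_0,y^*)$ lies in the box. The function $\bar g_1(x_0,\cdot)-\bar g_2(x_0,\cdot)$ is differentiable at $y^*$, with gradient $\tilde a$ and value $\tilde a^Ty^*+\tilde b$. Hence the subdifferentials of its two terms at $y^*$ differ by the translation $\tilde a$, and

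$$(\tilde a,\tilde b)\in\mathcal T\big(\bar g_1(x_0,\cdot),\bar g_2(x_0,\cdot)\big).$$

These are countably many sets, each of them null by the case $s=0$. This contradicts (2.6). ∎

*Proof of Theorem 2.1 for $s=2$.* Let the pair be normalized, and fix $R$. By Lemma 2.4, it suffices to show that the following set $E$ is null: the values of critical triples such that $\|z\|\le R$ and $g$ is differentiable at $z$.

Fix $\varepsilon,\rho>0$, and take $\delta$ from Lemma 2.5. The sets

$$U(h):=\{u\in U_R\mid M(u)\subseteq\rho\mathbb B\}$$

increase as $h$ decreases. If $u$ is the sum of a critical triple and $d\in M(u)$ for all $h$, then $\psi(u\pm d)=0$, that is, $u\pm d\in\partial g(z)$. If $g$ is differentiable at $z$, this forces $d=0$. So the sum of every triple defining $E$ lies in $U(h)$ for all small $h$.

Apply Lemma 2.2(b) to $U(h)$. All sets $Q(u_k)$ lie in $U_R+\rho\mathbb B$. If $U_R$ fills at least the fraction $1-\delta$ of $Q(u_k)$, then Lemma 2.5 and (2.2) give

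$$\operatorname{vol}V(u_k)\le\kappa\varepsilon\operatorname{vol}Q(u_k).$$

Otherwise, (2.2) and (2.3) give

$$\operatorname{vol}V(u_k)\le\kappa\delta^{-1}\operatorname{vol}\big(Q(u_k)\setminus U_R\big).$$

Sum over $k$ and let $h\downarrow0$. Outer measure is continuous along increasing sequences of sets, so the outer measure of $E$ is at most

$$\kappa\varepsilon\operatorname{vol}(U_R+\rho\mathbb B)+\kappa\delta^{-1}\operatorname{vol}\big((U_R+\rho\mathbb B)\setminus U_R\big).$$

Since $U_R$ is compact, the second term tends to zero as $\rho\to0$. Letting $\varepsilon\to0$ afterwards completes the induction. ∎

## 3 Genericity of nondegeneracy on the whole feasible set

We first prove the positive results and then show that they are best possible.

### 3.1 The transversality theorem

It costs nothing to replace $\mathcal K$ by an arbitrary closed convex set $\mathcal C\subseteq\mathbb R^m$, possibly without interior points. We again write $N(X)$ for its normal cone, and we call $X\in\mathcal C\cap(B+\mathcal L)$ *degenerate* if (1.1) fails. Put

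$$s(X):=\dim\big(\mathcal L_0\cap N(X)^\perp\big).$$

**Theorem 3.1.** *Let $\mathcal C$ be closed and convex, and let $A_1,\dots,A_r$ be fixed. For almost all $(B,A_{r+1},\dots,A_n)$ the following hold.*

*(a) If $r\le3$, then $\mathcal C\cap(B+\mathcal L)$ contains no degenerate point.*

*(b) If $r\ge4$, then the degenerate points form a set of Hausdorff dimension at most $r-3$.*

*(c) Every degenerate point $X$ satisfies $s(X)\ge3$.*

We begin with a single hyperplane.

**Lemma 3.2.** *Let $r<m$. For almost all $(W,\beta)\in\mathcal L_0^\perp\times\mathbb R$, every point $X$ of the set*

$$\mathcal Z:=\{X\in\mathcal C\mid\langle W,X\rangle=\beta,\ W\in\operatorname{span}N(X)\}$$

*satisfies $3\le s(X)\le r-1$. If $r\ge4$, then moreover $\mathcal Z$ has Hausdorff dimension at most $r-3$.*

*Proof.* Choose orthonormal coordinates in which $\mathcal L_0=\mathbb R^r\times\{0\}$, so that $W=(0,a)$. For $I\subseteq\{1,\dots,r\}$, write $X=(t,z)$, where $t$ collects the coordinates in $I$ and $z=(x,y)\in\mathbb R^{r-|I|}\times\mathbb R^{m-r}$. For $\tau\in\mathbb Q^I$ and $R\in\mathbb N$, consider the convex function

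$$g(z):=\inf_t\big(R\operatorname{dist}((t,z),\mathcal C)-\tau^Tt\big).$$

Of these countably many functions we keep the finite ones. For almost all $(a,\beta)$, the conclusion of Theorem 2.1 holds at $(a,-\beta)$ for each of the pairs $(g,g)$. Fix such $(a,\beta)$, and let $X\in\mathcal Z$.

The set $O:=\{Y\in\operatorname{rint}N(X)\mid Y+W\in\operatorname{rint}N(X)\}$ is open in $\operatorname{span}N(X)$. It is nonempty, since it contains all large multiples of any point of $\operatorname{rint}N(X)$.

Suppose that $O$ contains a point $Y_2=(\tau,\xi_2)$ with $\tau\in\mathbb Q^I$. Put $Y_1:=Y_2+W=(\tau,\xi_1)$, and take $R\ge\max_i\|Y_i\|$. Both $Y_i$ are subgradients of $R\operatorname{dist}(\cdot,\mathcal C)$ at $X=(t,z)$. Therefore $g$ is finite and $\xi_1,\xi_2\in\partial g(z)$. Since $a^Ty=\beta$, we obtain

$$g(z)=-\tau^Tt\qquad\text{and}\qquad z\in Z(a,-\beta)\ \text{ for the pair }(g,g). \tag{3.1}$$

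By Theorem 2.1(a), this is possible only if $r-|I|\ge3$. There are three cases.

*Case 1: $s(X)=r$.* Then $N(X)\perp\mathcal L_0$, so we can take $I=\{1,\dots,r\}$ and $\tau=0$. This is a contradiction.

*Case 2: $s(X)\le2$.* The projection of $\operatorname{span}N(X)$ to $\mathcal L_0$ has dimension $r-s(X)$. So $\operatorname{span}N(X)$ projects onto $\mathbb R^I$ for some $I$ of this size. The image of $O$ is then open and contains a rational point. Since $r-|I|=s(X)\le2$, this is again a contradiction.

*Case 3: $3\le s(X)\le r-1$.* Some coordinate $i\le r$ does not vanish on $N(X)$. We take $I=\{i\}$ and a rational $\tau\ne0$. By (3.1), $X$ lies in the image of $Z(a,-\beta)$ under the locally Lipschitz map $z\mapsto(-g(z)/\tau,z)$. By Theorem 2.1(b) with $s=r-1$, each of these countably many images has dimension at most $r-3$. ∎

*Proof of Theorem 3.1.* Let $d:=m-n$. For $d=0$ we have $\mathcal L^\perp=\{0\}$ almost always, so assume $d\ge1$.

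The $n$-dimensional flats parallel to $\mathcal L_0$ form a smooth manifold. Each of them can be written as $B+\mathcal L$. It can also be written as $H_1\cap\dots\cap H_d$, where $H_i=\{X\mid\langle W_i,X\rangle=\beta_i\}$ and the $W_i\in\mathcal L_0^\perp$ are linearly independent. Both parametrizations are surjective submersions, so they define the same null sets of flats. We use the second one.

Let $\mathcal Z_i$ be the set of all $X\in\mathcal C\cap H_1\cap\dots\cap H_i$ with

$$W_i\in\operatorname{span}N(X)+\operatorname{span}\{W_1,\dots,W_{i-1}\}.$$

Since $\mathcal L^\perp=\operatorname{span}\{W_1,\dots,W_d\}$, every degenerate point lies in some $\mathcal Z_i$.

Fix $H_1,\dots,H_{i-1}$, and put $\mathcal C_i:=\mathcal C\cap H_1\cap\dots\cap H_{i-1}$. The normal cone of $\mathcal C_i$ at $X$ contains $N(X)+\operatorname{span}\{W_1,\dots,W_{i-1}\}$. Hence $\mathcal Z_i$ is contained in the set $\mathcal Z$ of Lemma 3.2 for $\mathcal C_i$ and $(W_i,\beta_i)$. Moreover, passing from $\mathcal C$ to $\mathcal C_i$ does not increase $s(X)$. So for almost all $(W_i,\beta_i)$, the set $\mathcal Z_i$ is empty if $r\le3$, has dimension at most $r-3$ if $r\ge4$, and contains no point with $s(X)\le2$.

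Fubini's theorem now completes the proof, provided that the exceptional sets of parameters are measurable. The relation $X\in\mathcal Z_i$ is $\sigma$-compact in $X$ and the parameters jointly, and so is the condition $s(X)\le2$. Projections of such sets are $\sigma$-compact. The Hausdorff dimension of their fibres is a Borel function, because Hausdorff content is upper semicontinuous on compact sets. ∎

### 3.2 Sharpness

We need a function of Whitney's type whose critical level sets are large.

**Lemma 3.3.** *There is $w\in C^2(\mathbb R^3)$ with bounded second derivatives such that, for every $b\in[0,1]$, the set*

$$S_b:=\{x\in[0,2]^3\mid\nabla w(x)=0,\ w(x)=b\}$$

*has Hausdorff dimension at least $1$.*

*Proof.* Construct a Cantor set $F\subseteq[0,2]$ as follows. In step $k\ge1$, replace each interval by its left and right end intervals of length $2^{-k}(1+\frac1{k+1})$. The intervals of step $k$ have mutual distances at least $\gamma_k:=2^{1-k}/(k(k+1))$.

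Choose smooth functions $\chi_k:\mathbb R\to[0,1]$ which are $0$ near the left intervals of step $k$ and $1$ near the right ones, with $\chi_k'=O(\gamma_k^{-1})$ and $\chi_k''=O(\gamma_k^{-2})$. Then $t\mapsto(\chi_k(t))_k$ is a bijection from $F$ onto the set of binary sequences.

Let $\sigma_k=1$ if $k$ is a square and $\sigma_k=0$ otherwise. Put $\alpha_k:=4^{-k}2^{-\lfloor\sqrt k\rfloor}$ and

$$w(x):=\sum_{k\ge1}\alpha_k\big(\chi_k(x_1)+2\chi_k(x_2)+4\sigma_k\chi_k(x_3)\big).$$

Since $\sum\alpha_k\gamma_k^{-2}<\infty$, the function $w$ has the required smoothness. Its gradient vanishes on $F^3$.

As $\alpha_{k-1}/\alpha_k=2^{2+\sigma_k}$, every $b\in[0,1]$ has an expansion $\sum\alpha_kd_k$ with integers $0\le d_k<2^{2+\sigma_k}$. Matching these digits determines $x_1,x_2\in F$, and it determines $\chi_k(x_3)$ when $k$ is a square. The other digits of $x_3$ are free.

Choose the free digits independently and uniformly. An interval of length $\ell\in[\gamma_{k+1},\gamma_k)$ meets at most one interval of step $k$. Its probability is therefore at most $2^{-k+\sqrt k}$, which is $O(\ell^{1-\varepsilon})$ for every $\varepsilon>0$. By the mass distribution principle, the admissible $x_3$ form a set of dimension $1$. ∎

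Let $r\ge4$ and $q\ge0$, and regard $w$ as a function of $x\in\mathbb R^{r-1}$. For large $\Lambda$, the inequality

$$t\ \ge\ \big|v-w(x)-\|y\|^2\big|+\Lambda\big(\|x\|^2+\|y\|^2\big) \tag{3.2}$$

is a pair of smooth convex constraints on $(x,t,v,y)\in\mathbb R^{r-1}\times\mathbb R\times\mathbb R\times\mathbb R^q$. Let $\mathcal C_{r,q}$ be its solution set, intersected with a ball so large that all points used below are interior to the ball.

If both constraints are active at a point $P$ and $\nabla w(x)=0$, then half the difference of their gradients is

$$\nu:=(0,0,1,-2y)\in\operatorname{span}N(P). \tag{3.3}$$

**Theorem 3.4.** *Let $4\le r\le n\le m-2$. There are a proper cone $\mathcal K\subseteq\mathbb R^m$, vectors $A_1,\dots,A_r$, and a nonempty open set of parameters $(B,A_{r+1},\dots,A_n)$ on which the following holds: (P) satisfies Slater's condition, and its degenerate feasible points form a set of Hausdorff dimension at least $r-3$.*

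*Proof.* Put $q:=m-r-2\ge n-r$, and let $\mathcal K$ be the cone generated by $\mathcal C_{r,q}\times\{1\}$. Let $A_1,\dots,A_r$ be the unit vectors of the coordinates $(x,t)$. Take $A_{r+i}$ close to the unit vector of $y_i$, and take $B$ close to $(0,0,\frac12,0,1)$.

The points of $\mathcal L+\mathbb RB$ with last coordinate $1$ form a set $\mathbb R^r\times\Phi\times\{1\}$. Here $\Phi$ is a flat in the $(v,y)$-space close to $\{\frac12\}\times\mathbb R^{n-r}\times\{0\}$. The function $v-\|y\|^2$ attains its maximum $b$ on $\Phi$ at a point $(v^*,y^*)$ close to $(\frac12,0)$. Thus $b\in(0,1)$, and $(1,-2y^*)$ is orthogonal to the directions of $\Phi$.

For $x\in S_b\times[0,2]^{r-4}$ put

$$P(x):=\big(x,\ \Lambda(\|x\|^2+\|y^*\|^2),\ v^*,\ y^*\big).$$

Both constraints in (3.2) are active at $P(x)$. By (3.3), the nonzero vector $W:=(\nu,-\nu^TP(x))$ lies in the span of the normal cone of $\mathcal K$ at $(P(x),1)$. It is orthogonal to $\mathbb R^r\times\Phi\times\{1\}$, and hence to $\mathcal L$.

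Finally, $(P(x),1)\in\lambda B+\mathcal L$ for a number $\lambda$ which is close to $1$ and does not depend on $x$. So all points $(P(x),1)/\lambda$ are feasible and degenerate. They form a set of dimension at least $1+(r-4)$. Increasing the coordinate $t$ slightly gives a Slater point. ∎

Together, the two theorems give a complete classification.

**Corollary 3.5.** *For given $r\le n\le m$, the following are equivalent.*

*(i) For every proper cone $\mathcal K\subseteq\mathbb R^m$ and all linearly independent $A_1,\dots,A_r$, almost every $(B,A_{r+1},\dots,A_n)$ makes all feasible points of (P) nondegenerate.*

*(ii) $r\le3$ or $n\ge m-1$.*

*Proof.* In view of Theorems 3.1 and 3.4, only the case $n\ge m-1$ is left. For $n=m$ we have $\mathcal L^\perp=\{0\}$. Let $n=m-1$, and let $X$ be degenerate. Since $\mathcal K$ is a cone, $\mathcal L^\perp\subseteq\operatorname{span}N(X)\subseteq X^\perp$. Hence $X\in\mathcal L$ and $B\in\mathcal L$, which happens only on a null set. ∎

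## 4 Other generic properties

We now apply these results to multipliers, to nonlinear constraints and to convex bodies.

### 4.1 Uniqueness of the dual solution for all objectives

In the next statement the exceptional set does not depend on $c$. The objective may therefore be chosen after the constraints are known.

**Corollary 4.1.** *Let $\mathcal K$ be a proper cone and $r\le3$. For almost all $(B,A_{r+1},\dots,A_n)$ the following holds: for every $c$ such that (P) has an optimal solution, (D) has exactly one optimal solution. In the situation of Theorem 3.4, this fails for every parameter in the open set given there.*

*Proof.* Let $X$ be optimal. By Theorem 3.1 it is nondegenerate, and the existence of a nondegenerate feasible point implies Slater's condition [4, Theorem 4.5]. So (D) has optimal solutions, and they all lie in $-N(X)$. Two of them differ by an element of $\operatorname{span}N(X)\cap\mathcal L^\perp=\{0\}$.

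Conversely, if $X$ is degenerate, there are distinct $Y_1,Y_2\in-N(X)$ with $Y_1-Y_2\in\mathcal L^\perp$. For $c_i:=\langle A_i,Y_1\rangle$, both are dual feasible and complementary to $X$. Hence $X$, $Y_1$ and $Y_2$ are optimal. ∎

### 4.2 Nonlinear constraints

Theorem 3.1(c) yields a substitute for the classical transversality theorem in which the target is an arbitrary closed convex set.

**Theorem 4.2.** *Let $\mathcal C\subseteq\mathbb R^m$ be closed and convex, and let $G:\mathbb R^n\to\mathbb R^m$ have a locally Lipschitz derivative. Here $m$ and $n$ are arbitrary. Let $r\le\min\{2,n\}$ and*

$$X(x):=G(x)+B-\sum_{i>r}x_iA_i.$$

*For almost all $(B,A_{r+1},\dots,A_n)$, every $x$ with $X(x)\in\mathcal C$ satisfies*

$$\operatorname{span}N(X(x))\cap\ker DX(x)^T=\{0\}.$$

*For $r=3$ this is false, even for $\mathcal C=\mathbb R_+$ and $G\in C^2$.*

*Proof.* It suffices to consider $x$ in the interior of a closed ball $\Omega$. Choose $\Lambda$ such that all functions $\Lambda\|x\|^2\pm G_i(x)$ are convex on $\Omega$. Then the set

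$$\hat{\mathcal C}:=\{(x,X,v,t)\in\Omega\times\mathcal C\times\mathbb R^m\times\mathbb R\mid t\ge\Lambda\|x\|^2+\|X-v-G(x)\|_\infty\}$$

is closed and convex. Let $\hat{\mathcal L}_0$ be the coordinate subspace of $(x_1,\dots,x_r,X,t)$. The flats $\{v=B-\sum_{i>r}x_iA_i\}$ form a chart of the manifold of flats of codimension $m$ parallel to $\hat{\mathcal L}_0$. So Theorem 3.1(c) applies to almost all of them.

Let $x$ be feasible and $X=X(x)$. The point $P:=(x,X,X-G(x),\Lambda\|x\|^2)$ lies in $\hat{\mathcal C}$ and in the flat, and all $2m$ inequalities describing the maximum norm are active there. Hence the span of the normal cone at $P$ contains the vectors

$$(2\Lambda x,0,0,-1),\qquad(DG(x)^T\lambda,-\lambda,\lambda,0)\quad(\lambda\in\mathbb R^m),\qquad(0,W,0,0)\quad(W\in\operatorname{span}N(X)).$$

An element of $\hat{\mathcal L}_0$ orthogonal to the first two types is determined by its first $r$ coordinates. So $s(P)\le2$, and $P$ is nondegenerate.

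If $W\in\operatorname{span}N(X)$ and $DX(x)^TW=0$, then $(DG(x)^TW,0,W,0)$ lies in this span and is orthogonal to the directions of the flat. Therefore $W=0$.

For $r=3$, take $G(x)=w(x_1,x_2,x_3)+\sum_{i>3}x_i^2$. The function $X$ has a critical zero whenever $\frac14\sum_{i>3}A_i^2-B\in[0,1]$. ∎

### 4.3 Convex bodies

Let $K_1,K_2\subseteq\mathbb R^n$ be compact convex sets with interior points. We call them *transversal* if, at every common point, the linear hulls of their normal cones $N_1,N_2$ meet only in $0$.

Schneider [14] proved that $K_1$ and the image of $K_2$ under almost every rigid motion are transversal. For almost every translate of $K_2$, Hug and Schätzle [7, Lemma 3.1] proved the weaker property that $N_1\cap N_2=N_1\cap(-N_2)=\{0\}$ at all common boundary points.

**Corollary 4.3.** *If $n\le4$, then $K_1$ and $K_2+u$ are transversal for almost all $u\in\mathbb R^n$. For every $n\ge5$ there are $K_1,K_2$ for which transversality fails on a nonempty open set of translations.*

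*Proof.* Apply Theorem 3.1 to $\mathcal C=K_1\times K_2$, with $\mathcal L=\mathcal L_0$ the diagonal of $\mathbb R^n\times\mathbb R^n$. For $B=(B_1,B_2)$, the degenerate points correspond to the points at which $K_1$ and $K_2+B_1-B_2$ are not transversal. Moreover,

$$s(X)=n-\dim(\operatorname{span}N_1+\operatorname{span}N_2).$$

If $n\le4$, then at a degenerate point with $s(X)\ge3$ the cones $N_1$ and $N_2$ span the same line. By [7], this happens only for a null set of translations.

For $n\ge5$, take $K_1=\mathcal C_{n-1,0}$, and let $K_2$ be a large cube with a facet orthogonal to the $v$-axis. For an open set of translations, this facet lies at a height $b\in(0,1)$ and contains $K_1\cap\{v=b\}$ in its relative interior. By (3.3), transversality fails at $(x,\Lambda\|x\|^2,b)$ for $x\in S_b\times\{0\}$. ∎

The last result extends the measure-zero statements of [6] and [9], which concern codimensions zero and one.

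**Corollary 4.4.** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $E\ne\{0\}$ be a subspace of codimension at most two. For almost all $e\in E$, every supporting hyperplane of $K$ that contains a segment of $K$ with direction $e$ is parallel to $E$.*

*Proof.* Use orthonormal coordinates $(\xi,\beta)\in(\mathbb R^s\times\mathbb R^j)\times\mathbb R$ in which $E=\{0\}\times\mathbb R^j\times\mathbb R$. Consider a supporting hyperplane that is not parallel to $E$. After one of finitely many signed permutations of the coordinates of $E$, it has an outer normal $(z,-1)$, where $z=(x,y)$. Put

$$g(z'):=\max\{z'^T\xi-\beta\mid(\xi,\beta)\in K\}.$$

Suppose that the hyperplane contains a segment of $K$ with direction $e\in E$. Then, for some $k\in\mathbb N$, the vector $e/k$ is the difference of two points $(\xi_i,\beta_i)$ of this segment. We have $\xi_i\in\partial g(z)$ and $e/k=(0,a,a^Ty)$, where $(a,-a^Ty)\in\mathcal T(g,g)$. By Theorem 2.1(a), such vectors $e$ form a null set. ∎

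## 5 Conclusion

For a given subspace $\mathcal L$, perturbing $B$ suffices to obtain Slater's condition for feasible problems over any proper cone [4]. We have shown that nondegeneracy of all feasible points needs more. If $n\le m-2$, it is generic for every cone exactly when at most three constraint vectors are kept fixed. For $r\ge4$ fixed vectors, the best general bound on the dimension of the degenerate set is $r-3$. For $C^{1,1}$ constraints, the coefficients of two variables may be left unperturbed, but in general not those of three.

Two questions remain. Our proof shows that the degenerate set generically has $\sigma$-finite $(r-3)$-dimensional Hausdorff measure, and we do not know whether this measure vanishes for $r\ge4$. We also do not know whether Theorem 4.2 holds with $r=3$ when $G$ is infinitely differentiable.
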